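# When Momentum Improves the Polyak–Ruppert Limit

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the known limit theorems for averaged momentum methods, the output has the limit law of the empirical risk minimizer (ERM): Gaussian under finite variance and stable under heavy tails. We show that momentum can improve both this law and its rate. We study contractive constant-parameter methods with integrable additive noise, on strongly convex objectives whose gradient is positively homogeneous at infinity. Up to a constant and an $O_{\mathbb P}(N^{-1/2})$ error, the averaged output is the empirical mean of a method-dependent transform of the noise. A root-$N$ Gaussian limit holds if and only if this transform has finite variance.

For every condition number $\kappa>1$, we construct an analytic objective and a heavy-ball or Nesterov method for which the transform cancels the heavy tail. Under Pareto noise of index $a\in(1,2)$, the output is root-$N$ consistent and asymptotically Gaussian, whereas the ERM and averaged SGD have errors of order $N^{1/a-1}$. For $a\in(1/2,1)$, the ERM diverges and the output remains consistent. In a scalar model with finite variance, the same mechanism gives sub-Gaussian confidence radii that the ERM cannot attain. No gradient is clipped or normalized.

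## 1 Introduction

An averaged stochastic gradient method is usually measured against the ERM on the same observations. Under finite variance, the two share a Gaussian limit (Polyak and Juditsky, 1992), which momentum preserves (Tang et al., 2023). Suvorikova et al. (2026) explain this agreement through an online–offline bridge. On a quadratic, the averages of SGD, heavy ball (HB), and Nesterov's method (NAG) differ from the ERM only by an endpoint term. They extend the agreement to stable noise on quadratics, and to nonlinear objectives under finite variance and growing batches. In each case, momentum affects only how soon the common limit is reached. Their results do not cover heavy tails and nonlinearity together. We ask:

*Can momentum change the limit law of the averaged output, and can it make that output converge faster than the ERM on the same data?*

Both answers are yes. A very large noise value sends the iterates on an excursion. The bridge fixes the sum of the *gradients* along this excursion, but the output records the sum of the *positions*. If the curvature differs on the two sides of the minimizer, a suitable overshoot makes the positions sum to zero. The shock then drops out of the average to leading order.

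Several lines of work precede ours. Wang et al. (2021), Blanchet et al. (2026), and Glowacki et al. (2026) obtain stable limits for averaged SGD with decreasing steps or growing batches. Li et al. (2026) treat constant steps under a regular-variation hypothesis. The closest work on momentum is Wu (2026), who proves contraction criteria for constant-parameter NAG, a Gaussian limit under finite gradient variance, and stable limits for additive quadratics.

In time series, it is classical that a stable limit depends on the total response to one shock, and that this response may vanish (Davis and Resnick, 1985; Davis and Hsing, 1995). On quadratics, the bridge rules out such cancellation. The usual remedy for heavy tails is therefore to modify the gradients, for example by clipping (Gorbunov et al., 2020). We know of no earlier example in which momentum alone gives a Polyak–Ruppert average a better statistical rate than the ERM.

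**Contribution.**

- **A criterion for the Gaussian limit.** Assuming only a first moment, we give a necessary and sufficient condition for root-$N$ fluctuations. For SGD with $\kappa<3$ and step at most $2/(L+\mu)$, it reduces to finite noise variance (Section 3).
- **A faster rate from momentum.** For every $\kappa>1$, HB or NAG can satisfy the criterion under infinite variance. For $\kappa<2$, the HB parameters are explicit and no stable SGD step works on the same problem. At a suitable $\kappa$, the classical NAG tuning has the same effect (Section 4 and Table 1).
- **High confidence without symmetry.** In a scalar model with nonnegative data, the averaged output has sub-Gaussian deviations uniformly over a second-moment class, down to failure probabilities of about $N^{-1/2}$ (Section 5).

*Table 1. Error in the contrast model of Section 4 under Pareto noise of index $a$.*

| Tail index | ERM | SGD, $\alpha\le1/L$ | HB or NAG of Statement 4.2 |
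|---|---|---|---|
| $1<a<2$ | $N^{1/a-1}$, stable | $N^{1/a-1}$, stable | $N^{-1/2}$, Gaussian |
| $1/2<a<1$ | diverges | diverges | tends to zero |

**Organization.** Section 2 sets up the problem. Sections 3–5 state and interpret the results, and the appendix proves them.

## 2 Problem Statement

We use the methods, output, and offline reference of Suvorikova et al. (2026), with a nonquadratic objective and weaker moment assumptions.

Let $\mathcal X$ be a finite-dimensional Euclidean space. Let $f\in C^2(\mathcal X)$ have minimizer $x_\star$ and satisfy $\mu I\preceq\nabla^2f\preceq LI$ with $\mu>0$. Put

$$
\kappa=\frac L\mu,\qquad \lambda_0=\frac{L+\mu}2,\qquad w=\frac{L-\mu}2,\qquad F(u)=\nabla f(x_\star+u).
$$

**Assumption 2.1 (Gradient at infinity).** There is a map $F_\infty$ with $F_\infty(tu)=tF_\infty(u)$ for all $t\ge0$ and $\sup_u\|F(u)-F_\infty(u)\|<\infty$.

Thus $F_\infty(u)=\lim_{t\to\infty}F(tu)/t$. This map need not be linear. The oracle returns $\nabla f(x)+\xi$, with i.i.d. noises $\xi$.

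**Batching and methods.** Let $\eta_k$ be the mean of the $b$ noises in round $k$, and let $\eta$ be a generic copy. From a deterministic start $x_{-1}=x_0$, the two-step family computes

$$
s_k=x_k+\gamma(x_k-x_{k-1}),\qquad
x_{k+1}=x_k+\beta(x_k-x_{k-1})-\alpha\{\nabla f(s_k)+\eta_{k+1}\},
\tag{1}
$$

with $\alpha>0$, $\beta\in[0,1)$, and $\gamma\ge0$. It includes SGD ($\beta=\gamma=0$), HB ($\gamma=0$), and NAG ($\gamma=\beta$). We write $e_k=x_k-x_\star$ and $u_k=s_k-x_\star$. The batch size is fixed, except in Statement 5.1.

**Contraction.** The characteristic polynomial of (1) at curvature $\lambda_0$ is

$$
\chi(\omega)=\omega^2-\{1+\beta-\alpha\lambda_0(1+\gamma)\}\omega+\beta-\alpha\lambda_0\gamma .
$$

We call the method *contractive* if the roots of $\chi$ lie in the open unit disc and

$$
\alpha w\,|(1+\gamma)\omega-\gamma|<|\chi(\omega)|\qquad\text{whenever }|\omega|=1.
\tag{2}
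$$

This is the small-gain condition of robust control (Zames, 1966); see Lessard et al. (2016) for such conditions in optimization. It holds for SGD with any $\alpha<2/L$, and for NAG with $\alpha=1/L$ whenever $(1-1/\kappa)(1+\beta)<4/3$ (Lemma A.2).

**Output and offline reference.** After $m$ rounds and $N=mb$ observations, the output is $\widehat x_m=m^{-1}\sum_{k<m}s_k$. The ERM minimizes $f(x)+\langle\bar\xi_N,x\rangle$, where $\bar\xi_N$ is the mean of the same $N$ noises. Hence

$$
\|\bar\xi_N\|/L\le\|\widehat x^{\rm ERM}_N-x_\star\|\le\|\bar\xi_N\|/\mu .
\tag{3}
$$

## 3 Shock response and the limit law

This section reduces the averaged output to an empirical mean of transformed noises. The method determines the transform.

Run the noiseless recursion with $F_\infty$ in place of $F$, starting from $e^\circ_0=0$ and $e^\circ_1=-\alpha\eta$. Let $u^\circ_1,u^\circ_2,\dots$ be its query errors, and define the *shock response*

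$$
\mathcal A(\eta):=\sum_{k\ge1}u_k^\circ .
$$

For a contractive method, $\mathcal A$ is Lipschitz and positively homogeneous. Summing the recursion gives

$$
\sum_{k\ge1}F_\infty(u_k^\circ)=-\eta .
\tag{4}
$$

For a quadratic with Hessian $H$, identity (4) forces $\mathcal A(\eta)=-H^{-1}\eta$ for every method. For nonlinear $F_\infty$, it no longer determines $\mathcal A$.

**Statement 3.1 (Representation and Gaussian criterion).** *Let the method be contractive, and let $\mathbb E\|\eta\|^p<\infty$ for some $p\in(1/2,1]$. There is a deterministic vector $\mathfrak c$ such that*

$$
\widehat x_m-x_\star=\frac1m\sum_{k=1}^m\mathcal A(\eta_k)+\mathfrak c+O_{\mathbb P}\bigl(m^{1/(2p)-1}\bigr).
\tag{5}
$$

*If $p=1$, put $\mathfrak b=\mathfrak c+\mathbb E\mathcal A(\eta)$. The following are then equivalent:*

1. *$\mathbb E\|\mathcal A(\eta)\|^2<\infty$.*
2. *$\sqrt N(\widehat x_m-x_\star-\mathfrak b)$ converges to a centered, possibly degenerate, Gaussian law.*
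3. *$\sqrt N(\widehat x_m-t_m)$ is tight for some deterministic sequence $t_m$.*

The vector $\mathfrak b$ is the stationary bias. The remainder has twice as many moments as the noise because a new shock interacts with the current state only through the smaller of their two magnitudes, and these are independent.

Without momentum, the criterion reduces to the classical condition on all well-conditioned problems.

**Statement 3.2 (SGD needs finite variance).** *For SGD with $\alpha\le2/(L+\mu)$,*

$$
\|\mathcal A(\eta)\|\ge\frac{3-\kappa}{L+\mu}\,\|\eta\| .
$$

*Consequently, if $\kappa<3$ and the noise is integrable, the conditions of Statement 3.1 hold exactly when $\mathbb E\|\eta\|^2<\infty$.*

## 4 Gains from momentum and their scope

We now compute the shock response in a concrete model and choose the momentum so that it cancels the heavy tail.

**The contrast model.** Let $n\ge3$ and $\mathcal X=\{x\in\mathbb R^n:\sum_ix_i=0\}$, with orthogonal projection $\Pi$. For an unknown $x_\star\in\mathcal X$, set

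$$
\phi'(t)=\mu t+(L-\mu)\log(1+e^t),\qquad
f(x)=\sum_{i=1}^n\phi(x_i-x_{\star,i}),\qquad
\xi=-\Pi\zeta ,
\tag{6}
$$

where $\zeta_1,\dots,\zeta_n$ are i.i.d. and nonnegative. The noise is centered whenever it is integrable. The objective is analytic, has a Lipschitz Hessian, and has sharp curvature bounds $\mu$ and $L$. Assumption 2.1 holds with $F_\infty(u)=\mu u+(L-\mu)\Pi u_+$, where $u_+$ is the coordinatewise positive part.

Let $v_i$ be the projection of the $i$th coordinate vector. Direct substitution gives

$$
F_\infty(v_i)=\lambda_+v_i,\qquad F_\infty(-v_i)=-\lambda_-v_i,\qquad
\lambda_\pm=\lambda_0\pm\vartheta w,\qquad \vartheta=1-\frac2n .
$$

An excursion along $v_i$ therefore follows a scalar recursion. Starting from $y_0=0$ and $y_1=1$, define

$$
r_k=y_k+\gamma(y_k-y_{k-1}),\qquad
y_{k+1}=y_k+\beta(y_k-y_{k-1})-\alpha\{\lambda_+(r_k)_+-\lambda_-(r_k)_-\},
\tag{7}
$$

where $r_\pm=\max\{\pm r,0\}$. With $S:=\sum_{k\ge1}r_k$, we have $\mathcal A(-v_i)=\alpha Sv_i$.

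**Statement 4.1 (Output in the contrast model).** *Let $\mathbb E\zeta_1^p<\infty$ for some $p\in(1/2,1]$. Every contractive method satisfies*

$$
\widehat x_m-x_\star=-\alpha S\,\bar\xi_N+O_{\mathbb P}\bigl(N^{1/(2p)-1}\bigr).
\tag{8}
$$

*If $S=0$ and $\mathbb E\zeta_1<\infty$, then*

$$
\sqrt N(\widehat x_m-x_\star)\Rightarrow\mathcal N(0,\varsigma^2\Pi),
$$

*and $\varsigma>0$ whenever $\zeta_1$ is unbounded.*

The number $\alpha S$ takes the place of the inverse Hessian, and it depends on the momentum. The next statement concerns recursion (7) for any $\vartheta\in(0,1]$.

**Statement 4.2 (Cancellation at every condition number).** *Each of the following gives a contractive method with $S=0$.*

*(a) Let $1<\kappa<2$ and $\vartheta^2\ge1/2$, which holds for $n\ge7$. Take HB with*

$$
\alpha=\frac3{2\lambda_+-\lambda_-},\qquad
\beta=\frac{2\lambda_--\lambda_+}{2\lambda_+-\lambda_-}.
\tag{9}
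$$

*(b) Let $\kappa\ge2$, and let $\vartheta$ be sufficiently close to one, depending on $\kappa$. Take NAG with $\alpha=1/L$ and a suitable $\beta\in(0,1)$.*

*(c) Let $\vartheta>3/4$, which holds for $n\ge9$. At a suitable $\kappa\in(1,9)$, take NAG with the classical parameters $\alpha=1/L$ and $\beta=(\sqrt\kappa-1)/(\sqrt\kappa+1)$.*

*In contrast, SGD has $S>0$ for every $\alpha\le1/L$. If $\kappa\le2$, it has $S>0$ for every $\alpha<2/L$.*

None of these parameters depends on $x_\star$ or on the noise law. Under (9), the response is

$$
1,\,-1,\,0,\ \beta,\,-\beta,\,0,\ \beta^2,\,-\beta^2,\,0,\ \dots
\tag{10}
$$

For example, $n=7$, $\mu=3.8$, and $L=5.2$ give $\alpha=\beta=1/2$.

**Comparison with the ERM.** Suppose $\mathbb P(\zeta_1>t)\sim t^{-a}$ with $1/2<a<2$. The stable central limit theorem gives $-N^{1-1/a}\bar\xi_N\Rightarrow\Pi Z$, where $Z$ has i.i.d. nondegenerate $a$-stable coordinates. The projection removes their common centering, and $\Pi Z\ne0$ almost surely. By (3), the ERM error has exact order $N^{1/a-1}$. For $a>1$, the delta method identifies its limit as $\Pi Z/\lambda_0$.

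Apply (8) with $p=1$ if $a>1$, and with any $p\in(1/2,a)$ otherwise. It yields

$$
N^{1-1/a}(\widehat x_m-x_\star)\Rightarrow\alpha S\,\Pi Z .
$$

SGD with $\alpha\le1/L$ therefore has the rate of the ERM, while the methods with $S=0$ are strictly faster. Together with Statement 4.1, this proves Table 1.

**What the gain requires.** The equation $S=0$ is a tuning condition that uses the curvatures at infinity. Since $S$ is continuous, a small tuning error that makes $S\ne0$ restores the stable rate with a small constant. The opposite shock direction cannot be cancelled as well, because $\mathcal A(v_i)\ne0$ for every contractive method; see (18). Permutation symmetry is what removes the stationary bias.

The underlying mechanism is overshoot, which a long step can also produce if the curvatures differ enough. When $\lambda_+-\lambda_->L/2$, SGD with $\alpha=1/(\lambda_+-\lambda_-)$ has $S=0$. Momentum achieves cancellation with step $1/L$ for $\kappa\ge2$, and through (9) for arbitrarily small curvature differences.

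## 5 Extension: high confidence without symmetry

Without symmetry, the stationary bias must be controlled by batching. The cancellation then improves the dependence of the error on the confidence level.

Consider the scalar loss $\phi(x)-\zeta x$, with $\phi$ from (6) and a nonnegative observation $\zeta$. Here $\phi'(x_\star)=\mathbb E\zeta$ and $\xi=\mathbb E\zeta-\zeta$. The shock response is governed by (7) with $\vartheta=1$, so Statement 4.2 provides a contractive method with $S=0$ for every $\kappa>1$.

For NAG with $\alpha=1/L$, $\kappa\ge4$, and $\beta\le1/3$, the sum is explicit:

$$
S=1-\beta(\kappa-1).
\tag{11}
$$

It vanishes at $\beta=1/(\kappa-1)$, which is the classical tuning when $\kappa=4$. Momentum can also hurt: at $\beta=1/3$, the response is $-(\kappa-4)/3$ times that of SGD.

**Statement 5.1 (Sub-Gaussian radius).** *In the scalar model, fix $x_0$ and a contractive method with $S=0$. There is a constant $C$, depending only on $\mu,L,x_0$ and the method, with the following property. For all integers $\ell,b\ge1$, with $m=\ell b$ and $N=mb$, and for every nonnegative law with $\mathbb E\zeta^2\le1$,*

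$$
\mathbb P\Bigl\{|\widehat x_m-x_\star|>C\sqrt{\ell/N}\Bigr\}\le3e^{-\ell}+\frac{C\ell^{3/2}}{\sqrt N}.
\tag{12}
$$

*For every $N$ and $\delta\in(0,1/4]$, some law in the same class satisfies*

$$
\mathbb P\Bigl\{|\widehat x^{\rm ERM}_N-x_\star|\ge\frac1{L\sqrt{8N\delta}}\Bigr\}\ge\delta .
$$

At failure probability $N^{-1/3}$, the online radius is $O(\sqrt{\log N/N})$, while the ERM needs a radius of order at least $N^{-1/3}$. The lower bound is a one-sided version of the construction of Catoni (2012). Suvorikova et al. (2026, Section 5.1) show that this obstruction also applies to their averaged outputs on quadratics. Bound (12) shows that it can fail on objectives with $\kappa$ arbitrarily close to one.

## 6 Conclusion

Under heavy tails, the limit of a contractive averaged method is governed by its shock response. On quadratics this response is the same for all methods, but on nonlinear objectives it depends on the momentum and can cancel the tail. An unclipped average can then converge at rate $N^{-1/2}$ while the ERM converges at a stable rate. Our analysis does not cover noncontractive methods, such as classical NAG at large $\kappa$. We also do not know whether cancellation is possible for centrally symmetric stable noise.

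## A Contraction and the Nonlinear Bridge

This section turns condition (2) into a contracting norm, derives a pathwise decomposition, and proves the statements of Section 3. Constants $C$ may change from line to line.

**State-space notation.** For $\mathbf z=(e,e')\in\mathcal X^2$, put

$$
\mathsf O\mathbf z=(1+\gamma)e-\gamma e',\qquad B\eta=(-\alpha\eta,0),\qquad
T\mathbf z=(e+\beta(e-e'),\,e)+BF(\mathsf O\mathbf z).
$$

Define $T_\infty$ in the same way from $F_\infty$. Both maps fix zero. With $\mathbf z_k=(e_k,e_{k-1})$, recursion (1) reads $\mathbf z_{k+1}=T\mathbf z_k+B\eta_{k+1}$ and $u_k=\mathsf O\mathbf z_k$.

### A.1 Contraction

**Lemma A.1.** *For a contractive method, there are a norm $|\cdot|$ on $\mathcal X^2$ and $\rho\in(0,1)$ for which $T$ and $T_\infty$ are $\rho$-Lipschitz. They depend on $f$ only through $\mu$ and $L$. The rate and the norm-equivalence constants are uniform on compact sets of contractive $(\alpha,\beta,\gamma,\mu,L)$.*

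*Proof.* Let $A_0$ be the map $T$ for $F(u)=\lambda_0u$. Integrating the Hessian gives

$$
T\mathbf z-T\mathbf z'=(A_0+B\Delta\mathsf O)(\mathbf z-\mathbf z')
$$

for some $\Delta$ with $\|\Delta\|\le w$. The eigenvalues of $A_0$ are the roots of $\chi$, and

$$
\mathsf O(\omega I-A_0)^{-1}B=-\frac{\alpha\{(1+\gamma)\omega-\gamma\}}{\chi(\omega)}\,I .
$$

By (2), $w$ times the maximal norm of this function on the unit circle is a number $g<1$.

Consider any sequence $\mathbf d_{k+1}=(A_0+B\Delta_k\mathsf O)\mathbf d_k$ with $\|\Delta_k\|\le w$, and put $Y_K^2=\sum_{k\le K}\|\mathsf O\mathbf d_k\|^2$. Parseval's identity, applied to the input $\Delta_k\mathsf O\mathbf d_k$ truncated at $K$, gives $Y_K\le C\|\mathbf d_0\|+gY_K$. Since the powers of $A_0$ are summable, it follows that $\sum_k\|\mathbf d_k\|^2\le C_0\|\mathbf d_0\|^2$. The constant $C_0>1$ is locally uniform in the parameters.

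Define $|\mathbf d_0|^2$ as the supremum of $\sum_{k\ge0}\|\mathbf d_k\|^2$ over all such sequences $(\Delta_k)$. Then $|\cdot|$ is a norm, $\|\mathbf d\|^2\le|\mathbf d|^2\le C_0\|\mathbf d\|^2$, and

$$
|(A_0+B\Delta\mathsf O)\mathbf d|^2\le|\mathbf d|^2-\|\mathbf d\|^2\le(1-C_0^{-1})|\mathbf d|^2 .
$$

This proves the claim for $T$. It passes to $T_\infty=\lim_{t\to\infty}T(t\,\cdot)/t$. ∎

**Lemma A.2.** *SGD is contractive for $\alpha<2/L$. With $q=1-1/\kappa$, NAG with $\alpha=1/L$ is contractive whenever $q(1+\beta)<4/3$.*

*Proof.* For SGD, $\chi(\omega)=\omega(\omega-1+\alpha\lambda_0)$. Both requirements follow from $|1-\alpha\lambda_0|+\alpha w<1$.

For NAG, $\chi(\omega)=\omega^2\{1-qh(\omega)/2\}$, where $h(\omega)=(1+\beta)\omega^{-1}-\beta\omega^{-2}$. Its roots lie in the open unit disc because $q\beta/2<1$ and $q(1+\beta)/2<1+q\beta/2$. Since $\alpha w=q/2$, condition (2) is equivalent to $q\operatorname{Re}h<1$. With $c=\operatorname{Re}\omega$,

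$$
\operatorname{Re}h=c+\beta(1-c)(1+2c).
$$

This is affine in $\beta$, at most $1$ for $\beta\in\{0,1/3\}$, and at most $3/2$ for $\beta=1$. Hence $\operatorname{Re}h\le\max\{1,\tfrac34(1+\beta)\}$, which suffices. ∎

### A.2 The Pathwise Decomposition

Define

$$
U(\mathbf z)=\sum_{j\ge0}\mathsf OT^j\mathbf z,\qquad
\Gamma(\mathbf z,\eta)=U(T\mathbf z+B\eta)-U(T\mathbf z),
$$

and define $U_\infty$ from $T_\infty$. By Lemma A.1, $U$ and $U_\infty$ are Lipschitz and vanish at zero. Moreover, $\mathcal A(\eta)=U_\infty(B\eta)$.

**Lemma A.3.** *For a contractive method,*

$$
\sum_{k<m}u_k=U(\mathbf z_0)-U(\mathbf z_m)+\sum_{k<m}\Gamma(\mathbf z_k,\eta_{k+1}),
\tag{13}
$$

*and*

$$
\begin{aligned}
\|\Gamma(\mathbf z,\eta)-\Gamma(\mathbf z',\eta)\|&\le C\min\{|\mathbf z-\mathbf z'|,\|\eta\|\},\\
\|\Gamma(0,\eta)-\mathcal A(\eta)\|&\le C\log(1+\|\eta\|).
\end{aligned}
\tag{14}
$$

*Proof.* We have

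$$
u_k=U(\mathbf z_k)-U(T\mathbf z_k)=U(\mathbf z_k)-U(\mathbf z_{k+1})+\Gamma(\mathbf z_k,\eta_{k+1}).
$$

Summation gives (13). The first difference in (14) consists of four values of $U$. Pairing them in two ways gives the bounds $C|\mathbf z-\mathbf z'|$ and $C\|\eta\|$.

Since $T-T_\infty$ is bounded, contraction gives $|T^j\mathbf z-T_\infty^j\mathbf z|\le C$ for all $j$. The same quantity is at most $2\rho^j|\mathbf z|$. Take $\mathbf z=B\eta$ and use $\sum_j\min\{1,\rho^jt\}\le C\log(1+t)$ to obtain the second bound. ∎

### A.3 Proofs of the Statements in Section 3

We use two classical results on martingale differences $D_k$ in $\mathcal X$.

- For $1\le s\le2$, $\mathbb E\|\sum_kD_k\|^s\le C\sum_k\mathbb E\|D_k\|^s$ (von Bahr and Esseen, 1965).
- If $(D_k)$ is stationary, ergodic, and square-integrable, then $m^{-1/2}\sum_{k\le m}D_k\Rightarrow\mathcal N(0,\mathbb ED_1D_1^\top)$ (Billingsley, 1961).

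*Proof of Statement 3.1.* Extend the noise to all integer times, and start the recursion at zero at time $k-j$. Increasing $j$ by one changes the state at time $k$ by at most $C\rho^j\|\eta_{k-j}\|$. These changes are almost surely summable, so the states converge to a stationary solution $\mathbf z_k^{\rm st}$. It is a function of the noises up to time $k$ and is therefore ergodic. Let $\pi$ be its law. Subadditivity of $t^p$ and contraction give

$$
\mathbb E|\mathbf z_0^{\rm st}|^p+\sup_k\mathbb E|\mathbf z_k|^p<\infty,\qquad
|\mathbf z_k-\mathbf z_k^{\rm st}|\le\rho^k|\mathbf z_0-\mathbf z_0^{\rm st}| .
\tag{15}
$$

**The remainder.** Put $R(\mathbf z,\eta)=\Gamma(\mathbf z,\eta)-\mathcal A(\eta)$. From (14) and $\min\{s,t\}\le\sqrt{st}$,

$$
\|R(\mathbf z,\eta)\|\le C\sqrt{(1+|\mathbf z|)\|\eta\|},\qquad
\|R(\mathbf z,\eta)-R(\mathbf z',\eta)\|\le C\sqrt{|\mathbf z-\mathbf z'|\,\|\eta\|}.
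$$

Thus $\bar R(\mathbf z)=\mathbb ER(\mathbf z,\eta)$ is Hölder with exponent $1/2$. Following the Poisson-equation method of Gordin and Lifšic (1978), define

$$
\mathfrak c=\int\bar R\,d\pi,\qquad
V(\mathbf z)=\sum_{j\ge0}\bigl\{\mathbb E[\bar R(\mathbf z_j)\mid\mathbf z_0=\mathbf z]-\mathfrak c\bigr\}.
$$

Coupling trajectories with the same noise shows that the series converges geometrically and that $V$ is Hölder with exponent $1/2$. The Markov property gives $V(\mathbf z)-\mathbb EV(T\mathbf z+B\eta)=\bar R(\mathbf z)-\mathfrak c$. With $\eta'$ a copy of $\eta$, set

$$
M(\mathbf z,\eta)=R(\mathbf z,\eta)-\bar R(\mathbf z)+V(T\mathbf z+B\eta)-\mathbb EV(T\mathbf z+B\eta').
$$

Then $\mathbb EM(\mathbf z,\eta)=0$ and

$$
\|M(\mathbf z,\eta)\|\le C\sqrt{(1+|\mathbf z|)(1+\|\eta\|)} .
\tag{16}
$$

With $W=U+V$, identity (13) becomes

$$
\sum_{k<m}u_k=\sum_{k=1}^m\mathcal A(\eta_k)+m\mathfrak c+\sum_{k<m}M(\mathbf z_k,\eta_{k+1})+W(\mathbf z_0)-W(\mathbf z_m).
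\tag{17}
$$

The endpoint terms are $O_{\mathbb P}(1)$ by (15). Since $\eta_{k+1}$ is independent of $\mathbf z_k$, (15) and (16) bound the $2p$th moments of the martingale differences $M(\mathbf z_k,\eta_{k+1})$ uniformly in $k$. Their sum is $O_{\mathbb P}(m^{1/(2p)})$, which proves (5).

**Sufficiency.** Let $p=1$ and assume condition 1. The variables

$$
D_{k+1}=\mathcal A(\eta_{k+1})-\mathbb E\mathcal A(\eta)+M(\mathbf z_k^{\rm st},\eta_{k+1})
$$

are stationary, ergodic, square-integrable martingale differences. Identity (17) gives the Gaussian limit for the stationary trajectory, with covariance $b\,\mathbb ED_1D_1^\top$. By (15), changing the start alters $\sum_{k<m}u_k$ by $O_{\mathbb P}(1)$. This proves condition 2, which implies condition 3.

**Necessity.** Assume condition 3. Let $Y$ be a coordinate of $\mathcal A(\eta)$, with characteristic function $\varphi$, and let $Y'$ be an independent copy. By (5), the sums of $m$ copies of $Y$, divided by $\sqrt m$, are tight after deterministic centering. Hence some $t>0$ satisfies $|\varphi(t/\sqrt m)|^{2m}\ge1/2$ for all $m$. Therefore

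$$
m\,\mathbb E\bigl[1-\cos\bigl(t(Y-Y')/\sqrt m\bigr)\bigr]=m\bigl(1-|\varphi(t/\sqrt m)|^2\bigr)\le\log2 .
$$

Fatou's lemma gives $\mathbb E(Y-Y')^2<\infty$, and condition 1 follows. ∎

*Proof of Statement 3.2.* For the stated steps, $\|u-\alpha F_\infty(u)\|\le(1-\alpha\mu)\|u\|$. Hence $\sum_k\|u_k^\circ\|\le\|\eta\|/\mu$. Also $\|F_\infty(u)-\lambda_0u\|\le w\|u\|$, so (4) gives

$$
\|\lambda_0\mathcal A(\eta)+\eta\|\le\frac w\mu\|\eta\|=\frac{\kappa-1}2\|\eta\| .
$$

The lower bound follows from the triangle inequality. Together with $\|\mathcal A(\eta)\|\le C\|\eta\|$, it gives the equivalence. ∎

## B Cancellation in the Two-Slope Recursion

This section locates the zeros of $S$ and then applies Statement 3.1 to the contrast model.

The slopes in (7) are within $w$ of $\lambda_0$. By the proof of Lemma A.1, $r_k$ therefore decays geometrically, locally uniformly in the parameters. Thus $S$ is continuous on the contractive region.

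Summing (7) gives $\alpha\sum_k\{\lambda_+(r_k)_+-\lambda_-(r_k)_-\}=1$. For the response $r_k'$ started from $y_1=-1$, the right-hand side is $-1$. With $S'=\sum_kr_k'$, we obtain

$$
\alpha\lambda_-S=1-\alpha(\lambda_+-\lambda_-)\sum_k(r_k)_+,\qquad
\alpha\lambda_-S'\le-1 .
\tag{18}
$$

In particular, $\mathcal A(v_i)=\alpha S'v_i\ne0$.

*Proof of Statement 4.2.*

**Heavy ball.** Since $\lambda_-<\lambda_+<2\lambda_-$, the parameters (9) satisfy $\beta\in(0,1)$ and

$$
\alpha\lambda_+=2+\beta,\qquad \alpha\lambda_-=1+2\beta .
$$

Recursion (7) becomes $y_{k+1}=-y_k-\beta y_{k-1}$ for $y_k\ge0$, and $y_{k+1}=-\beta(y_k+y_{k-1})$ for $y_k\le0$. Hence $(y_1,y_2,y_3,y_4)=(1,-1,0,\beta)$. Homogeneity gives (10) and $S=0$.

The same relations give $\alpha\lambda_0=\frac32(1+\beta)$ and $2\alpha\vartheta w=1-\beta$. Thus $\chi(\omega)=\omega^2+\frac12(1+\beta)\omega+\beta$, whose roots lie in the open unit disc. For $|\omega|=1$ and $c=\operatorname{Re}\omega$,

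$$
\frac{|\chi(\omega)|^2}{(\alpha w)^2}
=\Bigl(\frac{\lambda_0}{3w}\Bigr)^2(2c+1)^2+4\vartheta^2(1-c^2).
$$

Because $\kappa<2$, we have $\lambda_0>3w$. The right-hand side is therefore at least

$$
(2c+1)^2+2(1-c^2)=1+2(1+c)^2 .
$$

It exceeds one when $c>-1$, and it equals $(\lambda_0/3w)^2>1$ when $c=-1$. This verifies (2).

**Nesterov.** For $\alpha=1/L$, we have $\alpha(\lambda_+-\lambda_-)=\vartheta q$ and $r_1=1+\beta$. By (18), $S\le0$ when $q(1+\beta)=1/\vartheta$. If $\vartheta>3/4$, Lemma A.2 makes the whole region $q(1+\beta)\le1/\vartheta$ contractive.

For (b) with $\kappa>2$, take $\vartheta>\max\{3/4,1/(2q)\}$. Increase $\beta$ from $0$, where $S=L/\lambda_+>0$, to $1/(\vartheta q)-1\in(0,1)$. Continuity gives a zero of $S$.

For $\kappa=2$, every $\beta<1$ is contractive. At $\beta=\vartheta=1$, the first six queries of (7) are $2,-1,-1,-\frac12,0,\frac14$, so $\vartheta q\sum_{k\le6}(r_k)_+=9/8$. This finite sum remains above one for $\beta<1$ and $\vartheta\le1$ close to one. There $S<0$ by (18), and continuity in $\beta$ again gives a zero.

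For (c), the classical tuning has $q(1+\beta)=2(1-\kappa^{-1/2})$. This increases from $0$ at $\kappa=1$, where $S=1$, and reaches $1/\vartheta<4/3$ before $\kappa=9$. A zero of $S$ lies on this path.

**SGD.** Put $q_\pm=1-\alpha\lambda_\pm$. For $\alpha<2/L$, we have $-1<q_+\le q_-<1$. Summing geometric series gives

$$
S=\begin{cases}
1/(\alpha\lambda_+),&q_+\ge0,\\
\{1-\alpha(\lambda_+-\lambda_-)\}/(\alpha\lambda_-),&q_+<0\le q_-,\\
(1+q_+)/(1-q_+q_-),&q_-<0 .
\end{cases}
$$

The first and third values are positive, and the first case covers $\alpha\le1/L$. If $\kappa\le2$, then $\alpha(\lambda_+-\lambda_-)\le\alpha L/2<1$, so the second value is positive too. ∎

*Proof of (11).* Here $\lambda_+=L$ and $\lambda_-=\mu$. Thus $r_1=1+\beta$, $y_2=0$, $r_2=-\beta$, and $y_3=-q\beta$. As long as the queries are nonpositive, $y_{k+1}=qr_k=q\{(1+\beta)y_k-\beta y_{k-1}\}$.

For $\kappa\ge4$ and $\beta\le1/3$, we have $q(1+\beta)^2\ge4\beta$, so this linear recursion has real roots $\omega_1,\omega_2\ge0$. Its solution is

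$$
y_{k+3}=-q\beta\sum_{i+j=k}\omega_1^i\omega_2^j\le0 .
$$

All later queries are therefore nonpositive. Hence $\sum_k(r_k)_+=1+\beta$, and (18) gives (11). ∎

*Proof of Statement 4.1.* A batch mean of the vectors $\zeta$ again has i.i.d. nonnegative coordinates. It inherits the moment condition and unboundedness, so we may take $b=1$.

Let $\zeta_i$ be a largest coordinate and $\zeta_{(2)}$ the second largest. Then $\|\eta+\zeta_iv_i\|\le\sqrt n\,\zeta_{(2)}$. The Lipschitz map $\eta\mapsto\mathcal A(\eta)+\alpha S\eta$ vanishes at $-\zeta_iv_i$. Consequently,

$$
\mathbb E\|\mathcal A(\eta)+\alpha S\eta\|^{2p}
\le C\,\mathbb E\zeta_{(2)}^{2p}
\le C\sum_{j<l}\mathbb E\zeta_j^p\,\mathbb E\zeta_l^p<\infty .
\tag{19}
$$

The maps $F$ and $F_\infty$ commute with coordinate permutations, and the laws of $\eta$ and $\mathbf z_0^{\rm st}$ are permutation invariant. Both $\mathfrak c$ and $\mathbb E[\mathcal A(\eta)+\alpha S\eta]$ are therefore fixed by all permutations. The only such vector in $\mathcal X$ is zero. Now (5), (19), and the von Bahr–Esseen inequality prove (8).

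If $S=0$ and $p=1$, then (19) and Statement 3.1 give a Gaussian limit with $\mathfrak b=0$. Its covariance commutes with all permutations and is supported on $\mathcal X$, so it equals $\varsigma^2\Pi$.

Finally, suppose that $\zeta_1$ is unbounded and $\varsigma=0$. Then $D_1=0$ almost surely, so some fixed $\mathbf z$ satisfies $\mathcal A(\eta)=\mathbb E\mathcal A(\eta)-M(\mathbf z,\eta)$ almost surely. By (16) and continuity, $\|\mathcal A(\eta)\|\le C\sqrt{1+\|\eta\|}$ on the support of $\eta$. Fix $t_0$ in the support of $\zeta_1$. For arbitrarily large $t$, the support of $\eta$ contains

$$
-\Pi(t_0,t,\dots,t)=(t-t_0)v_1 .
$$

By (18), $\|\mathcal A\|$ grows linearly along this ray, which is a contradiction. ∎

## C High-Confidence Bounds

This section compares each term of the bridge with the influence function of Catoni (2012),

$$
\Psi(t)=\operatorname{sign}(t)\log(1+|t|+t^2/2),\qquad e^{\pm\Psi(t)}\le1\pm t+t^2/2 .
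$$

*Proof of Statement 5.1.* Since $0\le\mathbb E\zeta\le1$, the minimizer lies in a fixed compact interval. Hence $|\mathbf z_0|$, $\sup|F-F_\infty|$, and the constants of Lemma A.3 are bounded uniformly over the class. Fix $K\ge1+|\mathbf z_0|$ uniformly, and put $H=\phi''(x_\star)\ge\mu$. The batch noise satisfies

$$
\mathbb E\eta=0,\qquad \mathbb E\eta^2\le1/b,\qquad \eta\le1 .
$$

Since $S=0$, the response $\mathcal A$ vanishes on $(-\infty,0]$. It is therefore bounded on $(-\infty,1]$.

**One round.** We claim that if $\eta\le1$ and $\min\{|\mathbf z|,|\eta|\}\le K$, then

$$
\bigl|\Gamma(\mathbf z,\eta)+\Psi(\eta)/H\bigr|
\le C\bigl[\log(1+\eta^2)+\min\{1,|\mathbf z|^2\}\bigr].
\tag{20}
$$

Summing the noiseless recursion from $\mathbf z=(e,e')$ gives $\alpha\sum_jF(\mathsf OT^j\mathbf z)=e-\beta e'$. Since $|F(u)-Hu|\le Cu^2$, it follows that

$$
U(\mathbf z)=\frac{e-\beta e'}{\alpha H}+O(|\mathbf z|^2),\qquad
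\Gamma(\mathbf z,\eta)=-\frac\eta H+O(|\mathbf z|^2+\eta^2).
$$

Together with $\Psi(\eta)=\eta+O(\eta^2)$, this proves (20) when both $|\mathbf z|$ and $|\eta|$ are at most $K$. Otherwise the bracket in (20) is at least $\log2$. By (14) and the boundedness of $\mathcal A(\eta)$, the left-hand side is at most $C\{1+\log(1+\eta^2)\}$. This proves the claim.

**The state terms.** Contraction gives $|\mathbf z_{k+1}|^2\le\rho|\mathbf z_k|^2+C\eta_{k+1}^2$. For $t\ge0$,

$$
\log(1+t)-\log(1+\rho t)\ge\tfrac12(1-\rho)\min\{1,t\}.
$$

Combining the two inequalities yields

$$
\log(1+|\mathbf z_{k+1}|^2)\le\log(1+|\mathbf z_k|^2)-\tfrac12(1-\rho)\min\{1,|\mathbf z_k|^2\}+C\log(1+\eta_{k+1}^2).
$$

Summation gives

$$
\sum_{k<m}\min\{1,|\mathbf z_k|^2\}\le C+C\sum_{k=1}^m\log(1+\eta_k^2).
\tag{21}
$$

**Probabilities.** We have $|\mathbf z_k|\le|\mathbf z_0|+C\sum_{j\le k}\rho^{k-j}|\eta_j|$. The Minkowski and Chebyshev inequalities give $\mathbb P(|\mathbf z_k|>K)\le C/b$. Also $\mathbb P(|\eta_{k+1}|>K)\le1/b$, independently of $\mathbf z_k$. Thus, outside an event of probability at most $Cm/b^2+C/b\le C\ell/b$,

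$$
|\mathbf z_m|\le K\quad\text{and}\quad\min\{|\mathbf z_k|,|\eta_{k+1}|\}\le K\ \text{ for all }k<m.
$$

Each of the variables $X=\Psi(\eta)$, $X=-\Psi(\eta)$, and $X=\log(1+\eta^2)$ satisfies $\mathbb Ee^X\le e^{1/b}$. By Markov's inequality, each of the three corresponding sums over $m$ rounds is at most $m/b+\ell=2\ell$, except with probability $e^{-\ell}$.

On the intersection of these events, (13), (20), and (21) give $m|\widehat x_m-x_\star|\le C\ell$. Since $\ell/m=1/b=\sqrt{\ell/N}$, this proves (12).

**The ERM.** Let $\zeta=\sqrt{N/(2\delta)}$ with probability $2\delta/N$, and let $\zeta=0$ otherwise. Then $\mathbb E\zeta^2=1$. At least one of the $N$ observations is nonzero with probability at least $1-e^{-2\delta}\ge\delta$. On that event,

$$
|\bar\xi_N|\ge\frac{1-2\delta}{\sqrt{2N\delta}}\ge\frac1{\sqrt{8N\delta}} .
$$

The lower bound follows from (3). ∎
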